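\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[authoryear,round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\fat}{\mathrm{Cap}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Ex}{Example}

\title{What faithfulness saves:\\ the VC dimension of vanishing partial correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal DAG fitted to partial correlation tests on some sets of variables predicts the tests on other sets. Such predictions generalize because DAGs on $n$ nodes have VC dimension $O(n^2)$. A covariance matrix predicts the same tests and needs no causal assumption. We ask how much capacity the DAG saves.

For conditioning sets of size at most $k$, we show that the class of all covariance matrices has VC dimension $(1+o(1))\binom n2\log_2 k$ as $k\to\infty$, uniformly in $n\ge k+2$. With no restriction on the conditioning sets, faithfulness to a DAG therefore saves a factor $(1+o(1))\log_2 n$.

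We also determine the accuracy at which this saving appears. If accepted and rejected partial correlations must be $n^{-s}$ apart, and $k\le n^{1-\varepsilon}$, then $\log_2 k$ is replaced by $\log_2\min\{k,s\}$. At any fixed polynomial accuracy the capacity is thus $O(n^2)$, as for DAGs. Both results give matching upper and lower bounds on the number of data sets needed for prediction.
\end{abstract}

\section{Introduction}

Data sets on overlapping groups of variables can carry information about groups that were never measured together. \citet{Tsamardinos} extract this information with causal graphs. \citet{Janzing} turns their task into supervised learning: an input is a tuple of variables, its label is the outcome of a test, and a causal model is a classifier. He bounds the VC dimension of DAGs, as predictors of conditional independence, by $N+n\log n$. Here and below,
\[
N:=\binom n2,\qquad \log:=\log_2 .
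\]
\citet{JFV} develop this view further. Both papers point out that a DAG may be trained on partial correlations and used to predict partial correlations, even for non-Gaussian data. Both also raise the possibility of using a purely statistical model class instead, but neither computes the capacity of such an alternative.

For partial correlations there is an obvious alternative, namely the class of all covariance matrices. It contains a perfect predictor for every distribution with a finite, non-singular covariance. Every such matrix arises from linear structural equations on a complete DAG. The class is therefore what remains of linear causal models when faithfulness \citep{SGS} is dropped. How large is its VC dimension?

\paragraph{The saving due to faithfulness}
Call the size of the conditioning set the \emph{order} of a test. For tests of order at most $k$, Theorem~\ref{thm:exact} gives the answer
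\begin{equation}\label{eq:main}
(1+o(1))\,N\log k\qquad (k\to\infty).
\end{equation}
A DAG can fit at most about one arbitrary test outcome per pair of variables. A covariance matrix can fit $\log k$ of them. In particular, counting parameters gives the wrong order of magnitude.

\paragraph{The role of accuracy}
Finite samples cannot distinguish zero from arbitrarily small numbers. Suppose that accepted and rejected partial correlations must be separated by a gap $n^{-s}$, and that $k\le n^{1-\varepsilon}$. Theorem~\ref{thm:resolution} shows that the capacity is then
\begin{equation}\label{eq:second}
N\bigl(\log r+O_\varepsilon(\log\log r)\bigr),\qquad r:=\min\{k,s\}\ge 4 .
\end{equation}
No bound on condition numbers is assumed. Resolving the gap takes roughly $n^{2s}$ observations per data set. For $s<k$, one more bit per pair thus corresponds, to leading order, to squaring the sample size.

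\paragraph{Relation to earlier work}
Violations of faithfulness have been studied through their volume \citep{Uhler} and through the further independences they imply \citep{Drton}. Closest to our question is a remark of \citet{BoegeKahle}: by a theorem of \citet{Nelson}, the number of Gaussian independence structures lies between $2^N$ and $2^{O(n^3)}$. The general method of \citet{GoldbergJerrum}, based on \citet{Warren}, improves the resulting bound on the VC dimension from $O(n^3)$ to $O(N\log k)$. The upper bound in \eqref{eq:main} is that routine argument with the constant kept. We know of no earlier lower bound of larger order than $N$. The contributions here are the matching lower bound and both bounds in \eqref{eq:second}.

A logarithmic excess over the number of parameters is known for threshold networks \citep{Maass} and for unions of concepts \citep{EisenstatAngluin}. Our difficulty is that a test has no numerical input. It only selects variables, and it then depends on \emph{all} covariances among them. We control these covariances with the nearly complete Ruzsa--Szemer\'edi graphs of \citet{AMS}, and supply inputs through the switching networks of \citet{Benes}.

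\medskip
Section~\ref{sec:why} shows the mechanism in a small example, and Section~\ref{sec:formal} gives the definitions. Section~\ref{sec:capacity} proves \eqref{eq:main} and \eqref{eq:second}. Section~\ref{sec:generalization} draws the consequences for prediction.

\section{Why cancellations store information}\label{sec:why}

View a positive definite matrix $\Sigma$ as a weighted graph, with an edge of weight $\Sigma_{uv}$ whenever $u\ne v$ and $\Sigma_{uv}\ne0$. Write $\Sigma_S$ for the principal submatrix on $S$. For distinct $a,b\in S$, expanding a cofactor over permutations gives
\begin{equation}\label{eq:paths}
(\Sigma_S^{-1})_{ab}\,\det\Sigma_S=\sum_{\pi}(-1)^{|\pi|}\,w(\pi)\,\det\Sigma_{S\setminus\pi}
\end{equation}
\citep{JonesWest}. The sum runs over the simple paths from $a$ to $b$ inside $S$. Here $|\pi|$ is the number of edges, $w(\pi)$ is the product of their weights, and an empty determinant equals $1$. The partial correlation of $a$ and $b$, given the rest of $S$, vanishes exactly when this sum does.

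\begin{Ex}[comparing a covariance with a reference]\label{ex:cycle}
Let five variables of unit variance form a cycle with two arcs. The arc $a-u-v-b$ has weights $\tau,x,\tau$, and the arc $a-z-b$ has weights $\alpha,\alpha'$. By \eqref{eq:paths}, $a$ and $b$ are uncorrelated given $u,v,z$ if and only if
\[
\frac{x}{1-x^2}=\frac{\alpha\alpha'}{\tau^2}.
\]
The test asks whether the covariance $x$ has one particular value. Conditioning on a different reference variable in place of $z$ asks about a different value.
\end{Ex}

When $m$ such cycles are joined in series, the sum \eqref{eq:paths} factorizes. The test then asks whether \emph{at least one} of $m$ covariances equals its reference value. We will see that about $m\log m$ questions of this form can be answered in every possible way.

To make almost all $N$ covariances work like this at once, we need two things. First, the pairs of variables must be divided into groups such that a test on one group sees no covariance from another. Second, all groups must share one small supply of reference variables.

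\section{The formal setting}\label{sec:formal}

We identify the variables with $1,\dots,n$. All covariance matrices are positive definite.

\begin{Def}[tests and predictions]
A test $t=(a,b\,|\,K)$ consists of two distinct variables and a set $K$ of further variables. Its order is $|K|$. With $S:=K\cup\{a,b\}$ and $\Omega:=\Sigma_S^{-1}$, its partial correlation is
\[
\rho_t(\Sigma):=-\Omega_{ab}/\sqrt{\Omega_{aa}\Omega_{bb}} .
\]
The matrix $\Sigma$ predicts the label $Q_\Sigma(t):=0$ if $\rho_t(\Sigma)=0$, and $Q_\Sigma(t):=1$ otherwise. We write $\VC(n,k)$ for the largest number of tests of order at most $k$ on which the functions $Q_\Sigma$ attain all labelings.
\end{Def}

Partial correlations do not change when variables are rescaled. We may therefore assume a unit diagonal, so that $\Sigma$ is given by a point of $(-1,1)^N$.

The next notion is a fat-shattering dimension \citep{KearnsSchapire}. Each test may have its own threshold, since data sets may differ in size or significance level.

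\begin{Def}[capacity at resolution $\gamma$]
For $\gamma\ge0$, let $\fat_\gamma(n,k)$ be the largest number of tests of order at most $k$ for which there are thresholds $\theta_t\ge0$ with the following property. For every labeling, some $\Sigma$ satisfies $|\rho_t(\Sigma)|\le\theta_t$ on the tests labeled $0$ and $|\rho_t(\Sigma)|>\theta_t+\gamma$ on the tests labeled $1$.
\end{Def}

Clearly $\VC(n,k)\le\fat_0(n,k)$, and $\fat_\gamma$ does not increase with $\gamma$. Three simple examples fix the scale.

\begin{Ex}[one bit per pair]\label{ex:trivial}
Choosing every correlation from $\{0,1/n\}$ gives a positive definite matrix. Hence the $N$ tests of order zero attain all labelings, with zero thresholds and any gap $\gamma<1/n$.
\end{Ex}

\begin{Ex}[DAGs]\label{ex:dags}
Let a DAG predict $0$ exactly for its d-separations. The VC dimension of this class is at most $N+n\log n$ \citep{Janzing}. It is at least $\lfloor n^2/4\rfloor$ for every $k$: if all arrows lead from one half of the nodes to the other, each arrow is detected by a test of order zero. For $k=n-2$ it is at least $N$. Indeed, among DAGs with causal order $1,\dots,n$, the test $(i,j\,|\,\{1,\dots,j-1\}\setminus\{i\})$ detects the arrow $i\to j$.
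\end{Ex}

\begin{Ex}[general conditional independence]
For conditional independence in arbitrary distributions, all tests $(1,2\,|\,K)$ are shattered. Given $K$, let $X_1$ and $X_j$, $j\in K$, be independent fair bits. Let $X_2$ be their sum modulo $2$, and let all other variables equal $X_1$. Then $K$ is the only conditioning set that makes $X_1$ and $X_2$ dependent. Independent products of these distributions, as in \citet{GeigerPearl}, give every labeling. The small capacities found below are thus specific to partial correlations.
\end{Ex}

\section{Capacity of the class of covariance matrices}\label{sec:capacity}

\subsection{Upper bounds}

We use the following consequence of \citet[Theorem~2]{Warren}. For $j\ge\nu$ real polynomials of degree at most $g\ge1$ in $\nu$ variables, the set where none of them vanishes has at most $2(4egj/\nu)^\nu$ connected components.

We need a version in which a few variables may have much higher degree than the others. Bounds with separate degrees are known \citep{BasuRizzie}. The following one has a short derivation from Warren's theorem.

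\begin{Lem}[sign patterns with two degrees]\label{lem:signs}
Let $f_1,\dots,f_h$ be polynomials of degree at most $D\ge1$ in $x\in\R^N$ and at most $D'\ge1$ in $z\in\R^M$, where $M\ge0$. Suppose that every sign vector in $\{-,+\}^h$ occurs at a point with $x\in(-1,1)^N$. Then
\[
h\le (N+M)(\log A+\log\log A+1),\qquad A:=16e(D+1)\,D'^{\,M/(N+M)} .
\]
\end{Lem}

\begin{proof}
Put $\nu:=N+M$. We may assume $h>\nu$. The Chebyshev polynomial $T$ of degree $D'$ maps each of $D'$ disjoint open intervals onto $(-1,1)$, and $T^2=1$ at their end points. Substitute $x_i=T(u_i)$ and add the $N$ polynomials $1-T(u_i)^2$ to the list. All degrees in $(u,z)$ are now at most $(D+1)D'$.

Every sign vector of the $f_j$ occurs with $u$ in each of the $D'^N$ products of these intervals. Different products, or different sign vectors, belong to different components. Hence
\[
2^hD'^N\le 2\bigl(4e(D+1)D'(h+N)/\nu\bigr)^\nu .
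\]
As $h+N\le2h$, the ratio $y:=h/\nu$ satisfies $2^y\le Ay$. This inequality fails at $y=\log A+\log\log A+1$, and $2^y/y$ increases from there on.
\end{proof}

\begin{Lem}[bound in terms of the order]\label{lem:order}
For $4\le k\le n-2$,
\[
\fat_0(n,k)\le N\bigl(\log k+\log\log k+O(1)\bigr).
\]
\end{Lem}

\begin{proof}
Fix one matrix for each labeling of a shattered set. As there are finitely many, we can raise the thresholds slightly to make all inequalities strict. With $G$ the adjugate of $\Sigma_S$, the label of $t$ is then given by the sign of $G_{ab}^2-\theta_t^2G_{aa}G_{bb}$. Apply Lemma~\ref{lem:signs} with $D=2k+2$, $M=0$ and $D'=1$.
\end{proof}

At a positive resolution, the degree in $\Sigma$ can be reduced. We approximate $\Sigma$ by a matrix of low rank, which has few parameters, and expand the inverse around it. This use of a random sketch as a preconditioner is borrowed from numerical linear algebra \citep{RokhlinTygert}.

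\begin{Lem}[bound in terms of the resolution]\label{lem:gap}
Let $\varepsilon\in(0,1)$, $4\le s\le k\le\min\{n-2,n^{1-\varepsilon}\}$ and $\gamma=n^{-s}$. Then
\[
\fat_\gamma(n,k)\le N\bigl(\log s+\log\log s+O_\varepsilon(1)\bigr).
\]
\end{Lem}

\begin{proof}
We may assume that $n$ is large in terms of $\varepsilon$. Put $\mu:=\lceil n^{1-\varepsilon/2}\rceil$ and $\eta:=n^{-\varepsilon/5}$.

\medskip\noindent
{\bf Sketch:} For every $\Sigma$ there is an $n\times\mu$ matrix $Z$ such that $\Gamma:=ZZ^\top$ satisfies
\begin{equation}\label{eq:sketch}
(1-\eta)\Gamma_S\preceq\Sigma_S\preceq(1+\eta)\Gamma_S\qquad\text{whenever }|S|\le k+2 .
\end{equation}
To see this, draw the columns of $Z$ independently from $\mathcal N(0,\Sigma/\mu)$. It suffices to treat sets of size $q:=k+2$. For such $S$, the matrix $\sqrt\mu\,\Sigma_S^{-1/2}Z_S$, formed from the rows in $S$, has independent standard Gaussian entries. With probability at least $1-2e^{-\xi^2/2}$, its singular values lie within $\sqrt q+\xi$ of $\sqrt\mu$ \citep[Theorem~II.13]{DavidsonSzarek}. Take $\xi=2\sqrt{q\ln n}$ and a union bound over at most $n^q$ sets. The relative error is $O(n^{-\varepsilon/4}\sqrt{\ln n})=o(\eta)$, which proves \eqref{eq:sketch}.

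\medskip\noindent
{\bf Expansion:} Fix a test with variable set $S$. Put $J:=\lceil10s/\varepsilon\rceil$, so that $\zeta:=\eta^J\le\gamma^2\le\gamma/10$. Define
\[
\widetilde\Omega:=\sum_{j=0}^{J-1}(I-\Gamma_S^{-1}\Sigma_S)^j\,\Gamma_S^{-1}.
\]
The symmetric matrix $F:=I-\Gamma_S^{-1/2}\Sigma_S\Gamma_S^{-1/2}$ has norm at most $\eta$, and
\[
\Omega=\Gamma_S^{-1/2}(I-F)^{-1}\Gamma_S^{-1/2},\qquad
\widetilde\Omega=\Gamma_S^{-1/2}(I-F^J)(I-F)^{-1}\Gamma_S^{-1/2}.
\]
Thus $(1-\zeta)\Omega\preceq\widetilde\Omega\preceq(1+\zeta)\Omega$. This implies $|\widetilde\Omega_{uv}-\Omega_{uv}|\le\zeta\sqrt{\Omega_{uu}\Omega_{vv}}$ for all $u,v\in S$. Consequently $|\widetilde\Omega_{ab}|/(\widetilde\Omega_{aa}\widetilde\Omega_{bb})^{1/2}$ differs from $|\rho_t(\Sigma)|$ by at most $2\zeta/(1-\zeta)<\gamma/2$.

\medskip\noindent
{\bf Counting:} On a set shattered at resolution $\gamma$, the label of $t$ is therefore given by the strict sign of
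\[
f_t(\Sigma,Z):=(\det\Gamma_S)^{2J}\Bigl(\widetilde\Omega_{ab}^2-(\theta_t+\gamma/2)^2\,\widetilde\Omega_{aa}\widetilde\Omega_{bb}\Bigr).
\]
Every term of $\widetilde\Omega$ contains at most $J$ factors $\Gamma_S^{-1}$. So $f_t$ is a polynomial, of degree at most $D=2J$ in $\Sigma$ and at most $D'=4(k+2)J\le n^3$ in the $M=n\mu$ entries of $Z$. Since $(M/N)\log n\to0$, Lemma~\ref{lem:signs} applies with $A=O(s/\varepsilon)$ and gives the claim.
\end{proof}

\subsection{The lower bound}

We begin with the questions that cycles in series can ask. Say that two words of equal length \emph{meet} if they agree in at least one position. The next lemma is in the spirit of the probabilistic lower bound for unions by \citet{EisenstatAngluin}. We need it with leading constant one.

\begin{Lem}[words that meet]\label{lem:words}
For all large $m$ there is a set of at least $m(\log m-3\log\log m)$ words in $\{0,\dots,m-1\}^m$ with the following property. For each of its subsets, some $y\in\{0,\dots,m-1\}^m$ meets the words of that subset and no other word of the set.
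\end{Lem}

\begin{proof}
Put $L:=\lfloor\log(m/(4\ln^2m))\rfloor$ and $B:=m-\lceil m/\ln m\rceil$. For every position $i\le m$ and every $\beta\in\{1,\dots,B\}$, draw a subset $A_i(\beta)$ of $\{1,\dots,L\}$, uniformly and independently. We claim that the following holds with positive probability: for all subsets $A(1),\dots,A(B)$ there are distinct positions $i(1),\dots,i(B)$ with $A_{i(\beta)}(\beta)=A(\beta)$.

If this fails, Hall's theorem gives $j\ge1$ indices $\beta$, a subset $A(\beta)$ for each, and a set $U$ of $j-1$ positions, such that $A_i(\beta)\ne A(\beta)$ for all these $\beta$ and all $i\notin U$. There are at most $m^{3j}$ such choices. Each has probability at most
\[
(1-2^{-L})^{j(m-B)}\le m^{-4j}.
\]
Since $\sum_{j\ge1}m^{-j}<1$, the claim follows. Fix sets $A_i(\beta)$ for which it holds.

For $\beta\le B$ and $g\le L$, let the word $c^{\beta,g}$ have the letter $\beta$ in position $i$ if $g\in A_i(\beta)$, and the letter $0$ otherwise. A subset of these words is described by sets $A(1),\dots,A(B)$. Put $y_{i(\beta)}:=\beta$, and fill the other positions of $y$ with $B+1\le m-1$. Then $y$ meets $c^{\beta,g}$ exactly when $g\in A(\beta)$. In particular the $BL$ words are distinct, and $BL\ge m(\log m-3\log\log m)$ for large $m$.
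\end{proof}

We use two published constructions. A matching in a graph is \emph{induced} if the graph has no other edge between its vertices.

\begin{itemize}
\item[(A)] For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $v$, some graph on $v$ vertices misses at most $v^{2-\delta}$ edges and is an edge-disjoint union of at most $v^{1+\varepsilon}$ induced matchings \citep[Theorem~2.6]{AMS}. The theorem is stated for a geometric progression of values of $v$. The other values follow by taking induced subgraphs.
\item[(B)] The Bene\v{s} network of dimension $p$ is a graph with $2p+1$ layers of $2^p$ vertices each, and $4p2^p$ edges. The vertices of the first layer are its inputs and those of the last layer its outputs. Every bijection from inputs to outputs is realized by vertex-disjoint paths of length $2p$ (\citealp{Benes}; \citealp[Section~3.2]{Leighton}).
\end{itemize}

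\begin{Lem}[a large shattered set]\label{lem:lower}
For every $\varepsilon\in(0,1)$ there is $C$ such that the following holds whenever $4\le r\le n^{1-\varepsilon}$. There is a set of at least $N(\log r-C\log\log r)$ tests of order at most $r$ on which every labeling is attained by some $\Sigma$ with
\[
\rho_t(\Sigma)=0\ \text{ for label }0,\qquad |\rho_t(\Sigma)|>n^{-r}\ \text{ for label }1 .
\]
All eigenvalues of $\Sigma$ can be taken in $[1-1/n,1+1/n]$.
\end{Lem}

\begin{proof}
By enlarging $C$ we may assume that $r$, and hence $n$, is large in terms of $\varepsilon$. Let $\lambda$ be the largest integer with $50\lambda2^\lambda\le r$. Then $\lambda\ge\log r-\log\log r-7$. Put
\[
d:=2^\lambda,\qquad m:=\lceil d(1-1/\lambda)\rceil,\qquad p:=\lceil\log(d\lambda^2)\rceil\le2\lambda,\qquad \tau:=n^{-2}.
\]
The matrix $\Sigma$ will have a unit diagonal and off-diagonal entries in $[0,\tau]$. This already implies the claim on eigenvalues. Entries not specified below are zero.

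\medskip\noindent
{\bf Reference variables:} Take $2^p$ vertices, called \emph{ports}, and two disjoint Bene\v{s} networks of dimension $p$. Index the inputs and the outputs of each network by the ports. For every port $a$ add the following connections:
\begin{enumerate}
\item a chain of $\lambda$ steps, with new inner vertices, from $a$ to input $a$ of the first network, where each step $j=0,\dots,\lambda-1$ consists of two parallel edges marked $0$ and $1$;
\item an edge from output $a$ of the first network to $a$;
\item edges from $a$ to input $a$ and to output $a$ of the second network.
\end{enumerate}
Subdivide every edge of this multigraph once, and call the resulting graph $H$. Each edge of $H$ receives the weight $\tau$, with one exception per step: in step $j$, one half of the edge marked $1$ receives $\tau2^{-2^j/d}$.

Every edge of $H$ ends in a subdivision vertex. Hence the subdivision of any subgraph of the multigraph is an \emph{induced} subgraph of $H$. The number of vertices of $H$ is $O(d\lambda^3)=O(r\log^2r)$, which is at most $n^{1-\varepsilon/2}$. We identify these vertices with some of the $n$ variables and call the others \emph{storage variables}.

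\medskip\noindent
{\bf Storage variables:} Place on them the graph from (A), with $\varepsilon/2$ in place of $\varepsilon$. Cut its induced matchings into pieces of exactly $d$ edges. This leaves over at most $dn^{1+\varepsilon/2}\le n^{2-\varepsilon/2}$ edges. The pieces therefore contain at least
\[
N-2n^{2-\varepsilon/2}-n^{2-\delta}\ge(1-1/\lambda)N
\]
edges, where we used $\lambda\le\log n$.

Join every storage variable to one port by an edge of weight $\tau$, choosing the ports uniformly and independently. Call an edge of a piece \emph{spoiled} if one of its ends shares its port with another vertex of that piece. This has probability at most $4d/2^p\le4/\lambda^2$. By Markov's inequality, a piece has more than $d/\lambda$ spoiled edges with probability at most $4/\lambda$. Fix the ports so that at most a fraction $4/\lambda$ of the pieces are of this kind.

From each other piece keep $m$ unspoiled edges, and delete all remaining edges between storage variables. We obtain edge-disjoint matchings $\cE$ of size $m$, with at least $(1-6/\lambda)N$ edges in total. Each is induced among the storage variables, and its $2m$ vertices have distinct ports.

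\medskip\noindent
{\bf Tests:} Fix a matching $\cE=\{u_1v_1,\dots,u_mv_m\}$. Let $a_i$ and $b_i$ be the ports of $u_i$ and $v_i$. By (B), we can fix disjoint routes from input $a_i$ to output $b_i$ in the first network, for $i\le m$. Likewise we fix disjoint routes from input $b_i$ to output $a_{i+1}$ in the second network, for $i<m$.

For $c\in\{0,\dots,d-1\}$, the \emph{reference path} $\pi_i(c)$ in $H$ starts at $a_i$. It crosses the chain along the edges marked by the binary digits of $c$, follows its route through the first network, and ends at $b_i$. Its length and weight are
\[
\ell_1:=2(\lambda+2p+1)\le11\lambda,\qquad w(\pi_i(c))=\tau^{\ell_1}2^{-c/d}.
\]
The second network provides \emph{links} from $b_i$ to $a_{i+1}$, of length $\ell_2:=2(2p+2)\le\ell_1$ and weight $\tau^{\ell_2}$.

For a word $c=(c_1,\dots,c_m)$, let $S$ consist of the vertices of $\cE$, of the paths $\pi_i(c_i)$, and of the links. Define
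\[
t(\cE,c):=\bigl(a_1,b_m\,\big|\,S\setminus\{a_1,b_m\}\bigr).
\]
Its order is less than $m(\ell_1+\ell_2+2)\le24d\lambda\le r$.

The graph induced on $S$ consists of $m$ disjoint cycles, joined in series by the links. The two arcs of the $i$th cycle are $a_i-u_i-v_i-b_i$ and $\pi_i(c_i)$. There are no further edges, because $\cE$ is induced, each storage variable has just one port, and the chosen paths form an induced subgraph of $H$.

\medskip\noindent
{\bf Storing a word:} For a letter $c$, let $\Delta_i(c)$ be the determinant of $\Sigma$ on the inner vertices of $\pi_i(c)$. It depends only on weights in $H$. The three-term recursion for tridiagonal determinants gives $1\ge\Delta_i(c)\ge1-\ell_1\tau^2\ge1-n^{-3}$. Put
\[
R_i(c):=2^{-c/d}/\Delta_i(c).
\]
This is within $2n^{-3}$ of $2^{-c/d}$. The numbers $2^{-c/d}$ are at least $1/(3d)\ge16/n$ apart, so
\begin{equation}\label{eq:apart}
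|R_i(c)-R_i(c')|\ge4/n\qquad\text{for }c\ne c'.
\end{equation}
To store a word $y\in\{0,\dots,d-1\}^m$ in $\cE$, give the edge $u_iv_i$ the unique weight $x_i\in(0,1)$ with
\[
\frac{x_i}{1-x_i^2}=\tau^{\ell_1-2}R_i(y_i).
\]
Then $x_i\le2\tau^{\ell_1-2}\le\tau$, as required.

\medskip\noindent
{\bf Reading the word:} Apply \eqref{eq:paths} to $t(\cE,c)$. A simple path from $a_1$ to $b_m$ uses all links and one arc of each cycle. What it leaves out are the interiors of the other arcs, and no edge joins two of these interiors. The sum therefore factorizes. Since $\ell_1$ and $\ell_2$ are even,
\begin{align*}
\Omega_{a_1b_m}\det\Sigma_S
&=\tau^{(m-1)\ell_2}\prod_{i=1}^m\Bigl(\tau^{\ell_1}2^{-c_i/d}(1-x_i^2)-\tau^2x_i\,\Delta_i(c_i)\Bigr)\\
&=\tau^{(m-1)\ell_2+m\ell_1}\prod_{i=1}^m(1-x_i^2)\,\Delta_i(c_i)\,\bigl(R_i(c_i)-R_i(y_i)\bigr).
\end{align*}
By \eqref{eq:apart}, the partial correlation vanishes if and only if $y$ meets $c$.

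If the words do not meet, each factor of the last product has absolute value at least $1/n$. Moreover, $\det\Sigma_S\le1$ by Hadamard's inequality, and the diagonal entries of $\Omega$ are at most $2$. Hence
\[
|\rho_t(\Sigma)|\ge\tfrac12\,\tau^{22d\lambda}n^{-d}\ge\tfrac12\,n^{-45d\lambda}>n^{-r}.
\]

\medskip\noindent
{\bf Counting:} Take the tests $t(\cE,c)$ for all matchings $\cE$ and all words $c$ from Lemma~\ref{lem:words}. The outcomes for $\cE$ depend only on the word stored in $\cE$. The matchings are edge-disjoint, so these words can be chosen separately. All labelings are therefore attained. The number of tests is at least
\[
(1-6/\lambda)\,N\,(\log m-3\log\log m)\ge N(\log r-C\log\log r).\qedhere
\]
\end{proof}

\subsection{The resulting dimensions}

We allow $s=\infty$, with $n^{-\infty}:=0$.

\begin{Thm}[capacity at a given resolution]\label{thm:resolution}
For every $\varepsilon\in(0,1)$ there is $C$ such that the following holds. Let $4\le k\le\min\{n-2,n^{1-\varepsilon}\}$ and $s\in[4,\infty]$. Put $\gamma:=n^{-s}$ and $r:=\min\{k,s\}$. Then
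\[
\left|\frac{\fat_\gamma(n,k)}{N}-\log r\right|\le C\log\log r .
\]
The same estimate, with $r=k$, holds for $\VC(n,k)$.
\end{Thm}

\begin{proof}
The lower bounds follow from Lemma~\ref{lem:lower} with zero thresholds, since $r\le k$ and $n^{-r}\ge\gamma$. For the upper bounds use Lemma~\ref{lem:order} if $r=k$, and Lemma~\ref{lem:gap} otherwise.
\end{proof}

\begin{Thm}[VC dimension of covariance matrices]\label{thm:exact}
As $k\to\infty$, uniformly in $n\ge k+2$,
\[
\VC(n,k)=(1+o(1))\binom n2\log_2k .
\]
For tests of unrestricted order, the VC dimension of covariance matrices is $(1+o(1))\log_2n$ times that of DAGs.
\end{Thm}

\begin{proof}
The upper bound is Lemma~\ref{lem:order}. For fixed $\varepsilon\in(0,1)$, apply Lemma~\ref{lem:lower} with $r=k^{1-\varepsilon}$. It gives
\[
\VC(n,k)\ge N\bigl((1-\varepsilon)\log k-O_\varepsilon(\log\log k)\bigr),
\]
and $\varepsilon$ is arbitrary. The last claim follows from Example~\ref{ex:dags}.
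\end{proof}

\section{Generalization bounds}\label{sec:generalization}

\subsection{Prediction without a causal model}

Let $l$ tests be drawn independently from an unknown distribution $P$ on the tests of order at most $k$. Each stands for one data set. A learner sees their labels $Q_\Sigma(t)$ and has to predict the label of one further test from $P$.

Call $(\Sigma,P)$ \emph{$\gamma$-separated} if every test in the support of $P$ has $\rho_t(\Sigma)=0$ or $|\rho_t(\Sigma)|>\gamma$. For $\gamma=0$ this is no restriction. Let $e_l$ be the smallest probability of error that a learner can guarantee over all $\gamma$-separated pairs.

\begin{Thm}[optimal prediction error]\label{thm:risk}
Assume either that $\gamma=0$ and $4\le r=k\le n-2$, or that $k,\gamma,r$ are as in Theorem~\ref{thm:resolution}. There are constants $c,C>0$, depending at most on $\varepsilon$, such that
\[
c\,\frac{n^2\log r}{l}\le e_l\le C\,\frac{n^2\log r}{l}\qquad\text{for all }l\ge Cn^2\log r .
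\]
\end{Thm}

\begin{proof}
Both reductions are standard. For the upper bound we use the one-inclusion predictor of \citet{HLW}, in its form for partially defined concepts \citep{AHHM}. Consider a family of labelings of a finite set with VC dimension at most $h$, and join two labelings if they differ at exactly one point. \citet{HLW} show that this graph has an orientation with all out-degrees at most $h$.

Apply this to the set formed by the $l+1$ tests, and to the labelings given by matrices that are $\gamma$-separated on it. Here $h\le\fat_\gamma(n,k)$. Choose the orientation as a function of the set alone. If the observed labels leave one candidate, use it. If they leave two, use the head of the edge between them. An error requires an edge pointing away from the true labeling, so at most $h$ of the $l+1$ tests would cause one if left out. By exchangeability, $e_l\le h/(l+1)$. Now use Lemma~\ref{lem:order} or Theorem~\ref{thm:resolution}.

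For the lower bound, take $h'=\Theta(n^2\log r)$ tests that are shattered with zero thresholds and gap $\gamma$. They exist by Theorem~\ref{thm:exact} or Lemma~\ref{lem:lower} if $r$ is large, and by Example~\ref{ex:trivial} otherwise. Give mass $1/l$ to each of $h'-1$ of them and the remaining mass to the last. Draw the labeling uniformly. On a test it has not seen, every learner errs with probability $1/2$. Thus
\[
e_l\ge\frac{h'-1}{2l}\Bigl(1-\frac1l\Bigr)^l\ge\frac{h'-1}{8l}.\qedhere
\]
\end{proof}

If the labels are known to be the d-separations of a DAG, the same argument and Example~\ref{ex:dags} give the rate $n^2/l$. For exact tests, faithfulness thus reduces the required number of data sets by a factor of order $\log k$.

\subsection{Limits of graphical predictors}

One might hope that graphs with further types of edges could absorb the additional patterns, at least approximately. The lower bound rules this out.

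\begin{Thm}[small model classes]
Let $\cM$ be a finite set of binary predictors, and let $4\le k\le n-2$. There are a Gaussian distribution and a distribution on tests of order at most $k$ under which every member of $\cM$ has error at least
\[
\frac12-O\left(\sqrt{\frac{\ln(2|\cM|)}{n^2\log k}}\right).
\]
\end{Thm}

\begin{proof}
Take the uniform distribution on $h=\VC(n,k)$ shattered tests and label them at random. By Hoeffding's inequality, a fixed predictor has error at most $1/2-\beta$ with probability at most $e^{-2\beta^2h}$. For $\beta^2=\ln(2|\cM|)/(2h)$, some labeling therefore defeats all of $\cM$. It is attained by a Gaussian distribution. Finally, $h=\Theta(n^2\log k)$ by Theorem~\ref{thm:exact} and Example~\ref{ex:trivial}.
\end{proof}

There are only $2^{O(n^2)}$ graphs on the $n$ variables with a bounded number of edge types. This covers DAGs, ancestral graphs and chain graphs. Whatever separation criterion is fixed for such a class, all its members can have error $1/2-O(1/\sqrt{\log k})$ on a problem that a covariance matrix solves exactly.

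\section{Conclusions}

Vanishing partial correlations of unobserved sets of variables can be predicted without causal assumptions. For exact tests, the capacity required is asymptotically $\log_2k$ bits per pair of variables, against at most one bit for DAGs. The additional patterns can defeat every graph on the variables. For $k\le n^{1-\varepsilon}$, however, the excess becomes unbounded only at superpolynomial accuracy. At polynomial accuracy, the quadratic capacity of DAGs is therefore not by itself a reason to prefer them. Such a reason would have to come from smaller classes like polytrees, from computational cost, or from properties other than second moments.

All our bounds concern the worst distribution of tests, and none comes with an efficient learning algorithm. We have not determined the leading constant for a fixed order $k\ge1$, nor the exact size of the $\log\log$ term in Theorem~\ref{thm:resolution}.

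\end{document}
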